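# Lower Bounds for Covering an Almost Acyclic Graph by Vertex-Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study covers of a directed graph $G=(V,E)$ by vertex-disjoint paths of maximum total weight. The approximation algorithm of Moran, Newman and Wolfstahl for this problem is exact on acyclic graphs. We show that, unless P = NP, exact polynomial-time covering cannot be extended by even one edge. First, the problem is NP-complete for unit weights on planar bipartite graphs of maximum degree 3 that become acyclic when a single edge is deleted. Unconditionally, the covers of such graphs can require linear programs of size $2^{|V|^{\Omega(1)}}$. Second, without the planarity and degree restrictions, covering an acyclic graph plus one edge by $p$ paths is W[SAT]-hard in the parameter $p$. The Hamiltonian cycle problem on an acyclic graph plus $k$ edges is W[SAT]-hard in $k$, where W[1]-hardness was known. Finally, for fixed $p,k\ge1$, we decide whether an acyclic graph plus $k$ edges can be covered by $p$ paths in $O(|E|^{p+k-1})$ time. For $p+k\ge5$, any smaller exponent would give an exponential improvement over exhaustive search for the satisfiability of arbitrary Boolean formulas.

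## 1. Introduction

Let $G=(V,E)$ be a directed graph with positive integer edge weights. A *cover* of $G$ is a partition of $V$ into directed paths, where a path may be a single vertex. We identify a cover with its set of edges. Write $\beta(G)$ for the largest weight of a cover, and $\pi(G)$ for the smallest number of paths in a cover. For unit weights, $\beta(G)=|V|-\pi(G)$. The *feedback number* $\tau(G)$ is the smallest number of vertices whose deletion leaves a directed acyclic graph (DAG). Thus a DAG plus $k$ edges has $\tau\le k$. All graphs constructed below have unit weights and no loops, parallel edges or anti-parallel edges.

Boesch and Gimpel [4] showed how to cover a DAG optimally by means of a matching. Algorithm C of Moran, Newman and Wolfstahl [13] finds a heaviest union of disjoint paths and cycles by linear programming, and removes a lightest edge from each cycle. It has performance-ratio $\frac23$ in the absence of anti-parallel edges, and its authors point out that it is exact on DAGs.

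Several results concern graphs that are close to DAGs. By the linkage algorithm of Johnson, Robertson, Seymour and Thomas [10], the test $\pi(G)\le p$ is polynomial when both $p$ and $\tau$ are fixed. Dankelmann, Gutin and Kim [5] proved the closely related minimum leaf out-branching problem NP-hard at directed path-width 1. Their graphs contain disjoint cycles for every clause of a formula, so $\tau$ is unbounded. Lampis, Kaouri and Mitsou [11] proved the Hamiltonian cycle problem W[2]-hard in the directed path-width, which is at most $\tau$. Jacob, Włodarczyk and Zehavi [9] settled a long-standing question by proving it W[1]-hard in $\tau$ itself. Their reduction turns the search for a $d$-clique into an instance with $\tau=O(d^2)$.

We ask how far the exactness of Algorithm C can be extended, and obtain three answers.

First, optimal covering is NP-complete for a DAG plus one edge, even if the graph is planar, bipartite and of maximum degree 3 (Theorem 1). Consequently, for unit weights and $\tau\le k$, the additive error $k$ of Algorithm C is the best possible unless P = NP.

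Second, we encode a choice of $d\ge4$ values, subject to an arbitrary Boolean formula, using only $d$ paths and one extra edge (Theorem 2). A variant shows that the Hamiltonian cycle problem is W[SAT]-hard in $\tau$, hence W[$t$]-hard for every $t$. This strengthens the hardness results of [9] and [11] just quoted.

Finally, for fixed $p,k\ge1$ and $\tau\le k$, we test $\pi(G)\le p$ in $O(|E|^{p+k-1})$ time (Theorem 3). For $p+k\ge5$, this exponent is optimal unless satisfiability of formulas with $N$ variables and size $s$ can be decided in $2^{(1-\delta)N}s^{O(1)}$ time for some $\delta>0$ (Theorem 4). The use of satisfiability beyond conjunctive normal form (CNF) as a basis for such bounds follows [1]. A subexponential algorithm for directed Hamiltonicity has recently been announced [15], and none of our results assumes the Exponential Time Hypothesis or its strong form.

## 2. NP-Completeness of Covering a DAG Plus One Edge

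**Definitions:** Let $H$ be a DAG without isolated vertices. A *linkage* of $H$ is a set of edges containing exactly one edge into each non-source and exactly one edge out of each non-sink. Equivalently, it is a cover all of whose paths lead from sources to sinks.

**Lemma 1:** Let $H$ have sources $s_1,\dots,s_q$ and sinks $t_1,\dots,t_q$. Let $G$ be obtained by adding the edges $B=\{(t_i,s_i)\mid 1\le i\le k\}$.

1. If $k<q$, then $\pi(G)\ge q-k$. The covers with $q-k$ paths are precisely the acyclic sets $L\cup B$, where $L$ is a linkage of $H$.
2. If $k=q$, the Hamiltonian cycles of $G$ are precisely the sets $L\cup B$ that form a single cycle.

**Proof:** In $G$, there are $q-k$ vertices with no entering edge and $q-k$ with no leaving edge. These must start and end paths, respectively. In a cover with $q-k$ paths, or in a Hamiltonian cycle, no path starts or ends elsewhere. For $i\le k$, the only edge into $s_i$ is $(t_i,s_i)$. Hence all of $B$ is used, and the remaining edges form a linkage. Conversely, $L\cup B$ is a spanning disjoint union of $q-k$ paths and some number of cycles. ∎

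Informally, we draw a DAG in the plane so that its linkages correspond to truth assignments. The paths of a linkage cannot cross, so a path is identified by its position from the left. We change these positions by starting and ending other paths. A marked source $s$ will be linked to a marked sink $t$ exactly when the assignment fails to satisfy a given formula.

**Drawings.** The DAG is drawn from bottom to top. At every stage, the edges whose heads have not yet been placed form a left-to-right *row*. Each edge is labelled by the constant $1$ or by a literal $x_i$ or $\bar x_i$. Each new vertex is placed above all earlier ones, and is of one of four kinds.

- A *source* inserts a 1-edge anywhere in the row.
- A *sink* ends a 1-edge.
- A *fork* ends a 1-edge and starts, in its place, two edges with complementary literals.
- A *join* ends two adjacent edges with complementary literals and starts a 1-edge in their place.

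A 1-edge can be *slid* past an adjacent literal edge $\lambda$ by a fork followed by a join:
$$(1,\lambda)\ \longrightarrow\ (\lambda,\bar\lambda,\lambda)\ \longrightarrow\ (\lambda,1).$$
The mirror image slides it in the other direction.

**Programs.** For an integer $b\ge1$, let $\mathrm{Ins}_b$ map each positive integer $\rho$ to $\rho$ if $\rho<b$, and to $\rho+1$ otherwise. Let $\mathrm{Del}_b$ be the inverse partial map. It fixes $\rho<b$, decreases $\rho>b$ by one, and is undefined at $b$.

Given values $x_i\in\{0,1\}$, the *instruction* $I(a,x_i)$ acts as $\mathrm{Ins}_{a+x_i}$, and the instruction $D(a,x_i)$ acts as $\mathrm{Del}_{a+x_i}$. A sequence of instructions acts from left to right. We extend the notation to formulas without negations by
$$I(a,f\vee g)=I(a,f),\ I(a+1,g),\ D(a,f),$$
$$I(a,f\wedge g)=I(a,f),\ I(a,g),\ D(a+1,f).$$
Here $D(a,f)$ is the sequence $I(a,f)$ written backwards, with the letters $I$ and $D$ interchanged. Undoing a computation in this way is a standard device of reversible computing [3].

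**Lemma 2:** For every assignment $x$, the sequence $I(a,f)$ acts as $\mathrm{Ins}_{a+f(x)}$, and $D(a,f)$ acts as $\mathrm{Del}_{a+f(x)}$.

**Proof:** The inverse of a composition of partial injections is the reversed composition of their inverses. Hence the second assertion follows from the first, which we prove by induction on the formula.

In both rules, an integer $\rho<a$ is never moved. An integer $\rho>a$ is increased twice and then decreased once. It remains to follow $\rho=a$ through the three parts.

| Formula | Values | Successive images of $a$ |
|---|---|---|
| $f\vee g$ | $f=1$ | $a,\ a,\ a$ |
| $f\vee g$ | $f=0,\ g=1$ | $a+1,\ a+1,\ a$ |
| $f\vee g$ | $f=g=0$ | $a+1,\ a+2,\ a+1$ |
| $f\wedge g$ | $f=g=1$ | $a,\ a,\ a$ |
| $f\wedge g$ | $f=1,\ g=0$ | $a,\ a+1,\ a+1$ |
| $f\wedge g$ | $f=0$ | $a+1,\ a+2,\ a+1$ |

Thus $a$ is mapped to $a$ when the formula is true, and to $a+1$ when it is false. ∎

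**Construction 1**

**Input:** A CNF formula $\varphi$ in the variables $y_1,\dots,y_m$.

**Output:** A graph $G$ and an integer $p$.

**Method:**

1. Replace each literal $\bar y_j$ in $\varphi$ by a new variable $z_j$, and add all the clauses $y_j\vee z_j$. Call the result $P$, and let $Q=\bigvee_j(y_j\wedge z_j)$. Nest all brackets in $P$ and $Q$ to the right. Rename the $n=2m$ variables $x_1,\dots,x_n$.

2. Let $r=n+1$, and let $\Pi$ be the sequence $I(r,P),\ D(r,Q\wedge P)$. Let $\ell$ be its length and $b$ its largest integer argument.

3. Place a source $s$. Place $b+\ell$ sources to its right. To its left place $n$ sources, each followed by a fork, so that the row reads
$$x_1,\bar x_1,\dots,x_n,\bar x_n,1,\dots,1.$$
Call a row of this form *standard*.

4. For each instruction of $\Pi$, with arguments $(a,x_i)$, do the following.
   - Slide the first $a-i$ of the 1-edges to the left of all the literal edges.
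   - For an instruction $I$, place a source between $x_i$ and $\bar x_i$. For an instruction $D$, slide the next 1-edge to that position and end it by a sink.
   - Slide the 1-edges to the right until the row is standard again.

5. Mark the first 1-edge of the row. Join each pair $x_i,\bar x_i$, and end all edges by sinks. End the marked edge last, and call its sink $t$. Let $H$ be the resulting DAG and $q$ its number of sources.

6. Output $G=H+(t,s)$ and $p=q-1$.

**Theorem 1:** Deciding whether $\pi(G)\le p$, given $G$ and $p$, is NP-complete for planar bipartite graphs of maximum total degree 3 that become acyclic when one edge is deleted.

**Proof:** Membership in NP is clear. Step 4 can always be performed: a standard row has more than $b$ edges labelled 1 throughout, and $1\le a-i<b$.

We first check the restrictions on $G$. The drawing of $H$ has no crossings, and all its edges point upwards. Since $s$ is lowest and $t$ is highest, the edge $(t,s)$ can be drawn around it. Every degree is at most 3. Every edge has one end among the sources and joins and the other among the forks and sinks, so $G$ is bipartite. The first instruction slides the edge leaving $s$ across all the literal edges. It follows that $(s,t)$ is not an edge and that the two edges of each fork have different heads. Hence there are no parallel or anti-parallel edges.

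Next we determine the linkages of $H$. For an assignment $x$, let $L_x$ consist of the edges whose labels evaluate to 1. Inspection of the four kinds of vertices shows that $L_x$ is a linkage. In particular, $H$ has $q$ sinks.

Conversely, let $L$ be a linkage. Every 1-edge is the only edge leaving its tail, so it belongs to $L$. The choices of $L$ at the forks of Step 3 define an assignment $x$. In a slide, the old edge $\lambda$ and the middle edge $\bar\lambda$ enter the same join, so exactly one of them is in $L$. Likewise, exactly one of the middle edge and the new edge $\lambda$ is in $L$. By induction on the slides, $L=L_x$.

Fix $x$. In each row, number the edges of $L_x$ from left to right, starting at 1. Call these numbers the *ranks* of the corresponding paths. Forks and joins preserve all ranks. The edge created by the source, or ended by the sink, in Step 4 has rank
$$(a-i)+(i-1)+x_i+1=a+x_i.$$
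Hence the ranks of existing paths change exactly as the instruction prescribes. An undefined value means that the path has ended.

The path from $s$ has rank $r$ after Step 3. By Lemma 2, there are three cases.

- If $P=0$, its rank becomes $r+1$ and then $r$, so it ends at $t$.
- If $P=Q=1$, its rank is $r$ after both parts of $\Pi$, so it ends at $t$.
- If $P=1$ and $Q=0$, its rank is $r$ after the first part. The second part acts as $\mathrm{Del}_r$, so the path ends at a sink placed in Step 4.

Therefore $L_x+(t,s)$ is acyclic if and only if $P=1$ and $Q=0$. This condition says that $z_j=\bar y_j$ for all $j$ and that $y$ satisfies $\varphi$. By Lemma 1, the covers of $G$ with at most $p$ paths correspond bijectively to the satisfying assignments of $\varphi$.

It remains to bound the size. The length of the sequence for $f\vee g$ or $f\wedge g$ is twice the length for $f$ plus the length for $g$. With brackets nested to the right, the lengths for $P$ and $Q$ are therefore at most four times their numbers of variable occurrences. Each connective increases an integer argument by at most one. Thus $\ell$ and $b$ are linear in the size of the input. Each instruction needs $O(nb)$ slides, so the construction is polynomial. ∎

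**Corollary 1:** Fix $k\ge1$. On unit-weight graphs with $\tau\le k$, Algorithm C finds a cover of weight at least $\beta(G)-k$. Unless P = NP, no polynomial-time algorithm guarantees weight $\beta(G)-k+1$ on these graphs.

**Proof:** Algorithm C starts from a subgraph of weight at least $\beta(G)$. Its cycles are disjoint, so there are at most $k$ of them.

For the lower bound, take $k$ disjoint copies of the graph of Construction 1. A cover within $k-1$ of the optimum is optimal on some copy. Its best copy therefore decides $\varphi$. ∎

Algorithm C relies on a small linear program that describes the covers of a DAG exactly. The next result, which needs no complexity assumption, shows that this too is lost after one edge. Let $K(G)$ be the convex hull of the incidence vectors of the covers of $G$.

**Corollary 2:** There are a constant $c>0$ and infinitely many graphs $G$ of the kind in Theorem 1 such that every polytope projecting linearly onto $K(G)$ has at least $2^{|V|^c}$ facets.

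**Proof:** Let $\varphi$ express the equations $y_{ij}=y_i\wedge y_j$ for $1\le i<j\le h$. The convex hull of its satisfying assignments is the correlation polytope. Every polytope projecting onto it has $2^{\Omega(h)}$ facets [7].

Apply Construction 1 to $\varphi$, so that $|V|=h^{O(1)}$. The covers with $p$ paths maximize the number of edges, and hence span a face of $K(G)$. Keep only the coordinates of the edges created in Step 3 that are labelled by variables of $\varphi$. This projects the face onto the correlation polytope. Any polytope projecting onto $K(G)$ thus has a face projecting onto the correlation polytope, and a face has no more facets than the whole polytope. ∎

## 3. A Lower Bound for Covering by Few Paths

Construction 1 uses many paths. In this section we give up planarity and bounded degree in order to use as few paths as possible. The computation is now carried by the permutation in which a linkage connects the sources to the sinks.

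**Definitions:** Write $[n]=\{1,\dots,n\}$. Let $X_1,\dots,X_{q-1}$ range over $[n]$. A *selection formula* is a Boolean formula whose atoms have the form $X_i\in S$, where $S\subseteq[n]$ is listed explicitly. Its size is its number of atoms and connectives.

An *exchange program* is a sequence of pairs $(i,a)\in[q-1]\times[n]$. Given $X$, the pair $(i,a)$ stands for the transposition $(i\ q)$ if $X_i=a$, and for the identity otherwise. The *value* of the program is the product of these permutations of $[q]$, applied from left to right. For a permutation $\gamma$ and a formula $f$, let $\gamma^f$ denote $\gamma$ when $f$ is true and the identity when $f$ is false.

The following lemma adapts Barrington's commutator construction [2].

**Lemma 3:** There is an absolute constant $c$ with the following property. Let $q\ge5$, let $\gamma$ be a 3-cycle, and let $f$ be a selection formula of size $s$. Then an exchange program with value $\gamma^f$ can be constructed in $O(n(qs)^c)$ time. The same holds for any constant permutation in place of $\gamma^f$.

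**Proof:** Listing the pairs $(i,a)$ with $a\in S$ gives the value $(i\ q)^{X_i\in S}$. Taking $S=[n]$ gives the constant $(i\ q)$. Every permutation is a product of at most $3q$ such transpositions, so every constant needs at most $3qn$ pairs.

Conjugating by constants, we obtain $\theta^{X_i\in S}$ for any transposition $\theta$. A 3-cycle is a product of two transpositions, so an atom needs $O(qn)$ pairs.

Negation is handled by $\gamma^{\neg f}=\gamma\cdot(\gamma^{-1})^f$. For conjunction, note that
$$(1\,2\,3)(3\,4\,5)(1\,3\,2)(3\,5\,4)=(2\,3\,5).$$
All 3-cycles are conjugate, so $\gamma=\mu\nu\mu^{-1}\nu^{-1}$ for some 3-cycles $\mu$ and $\nu$. Then
$$\gamma^{f\wedge g}=\mu^f\,\nu^g\,(\mu^{-1})^f\,(\nu^{-1})^g.$$
A formula of depth $h$ over $\wedge$ and $\neg$ therefore needs $O(4^hqn)$ pairs. By Spira's theorem [14], a formula of size $s$ can be converted, in time polynomial in $s$, into an equivalent formula of depth $O(\log s)$. ∎

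**Construction 2**

**Input:** Integers $q\ge5$ and $1\le k\le q$, and a selection formula $\Phi$ in $X_1,\dots,X_{q-1}\in[n]$.

**Output:** A graph $G$.

**Method:**

1. Form an exchange program with value $(1\ q\ 2)^{\neg\Phi}\cdot(1\,2\cdots q)$. Append two consecutive copies of every pair that does not yet occur; this does not change the value. Let $\ell$ be the resulting length.

2. Create vertices $s_i,t_i$ for $i\in[q]$, and $u_j,v_j$ for $j\in[\ell]$.

3. Create the *spine*, which is the path $(s_q,u_1,v_1,u_2,v_2,\dots,u_\ell,v_\ell,t_q)$.

4. For each pair $(i,a)$, occurring at positions $j_1<\dots<j_h$ of the program, create the *track*
$$T(i,a)=\{(s_i,v_{j_1}),\ (u_{j_1},v_{j_2}),\ \dots,\ (u_{j_{h-1}},v_{j_h}),\ (u_{j_h},t_i)\}.$$
Call the graph built so far $H$.

5. Output $G=H+\{(t_i,s_i)\mid 1\le i\le k\}$.

**Theorem 2:** For a formula $\Phi$ of size $s$, Construction 2 runs in $O(n(qs)^c)$ time, where $c$ is an absolute constant, and produces a DAG plus $k$ edges. If $k<q$, then $\Phi$ is satisfiable if and only if $\pi(G)\le q-k$. If $k=q$, then $\Phi$ is satisfiable if and only if $G$ has a Hamiltonian cycle.

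**Proof:** The order consisting of the $s_i$, then $u_1,v_1,\dots,u_\ell,v_\ell$, then the $t_i$, is a topological order of $H$. The listed edges are distinct, and no edge of $H$ leads from a source to a sink. Hence $G$ has no parallel or anti-parallel edges.

Let $L$ be a linkage of $H$. Each spine edge not of the form $(u_j,v_j)$ is the only edge leaving its tail, so it belongs to $L$. Apart from $(u_j,v_j)$, exactly one edge enters $v_j$ and exactly one leaves $u_j$. These two are consecutive members of one track, and each belongs to $L$ precisely when $(u_j,v_j)$ does not. Thus every track is contained in $L$ or disjoint from it.

For each $i<q$, exactly one edge of $L$ leaves $s_i$. Hence $L$ contains exactly one track $T(i,X_i)$. Conversely, each choice of $X$ defines a linkage $L_X$ in this way.

Follow the paths of $L_X$ in topological order. Say that a path is in position $i<q$ while it uses $T(i,X_i)$, and in position $q$ while it uses the spine. Let $(i,a)$ be the $j$-th pair of the program.

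- If $X_i\ne a$, the path in position $q$ passes through $u_j$ and $v_j$, and no position changes.
- If $X_i=a$, that path leaves $u_j$ along the track. The path in position $i$ enters $v_j$ and continues along the spine. Thus positions $i$ and $q$ are exchanged.

Consequently $L_X$ links $s_i$ to $t_{\sigma(i)}$, where $\sigma$ is the value of the program.

If $\Phi(X)$ is false, then $\sigma(1)=1$. The edge $(t_1,s_1)$ then closes a cycle, which is not Hamiltonian. If $\Phi(X)$ is true, then $\sigma=(1\,2\cdots q)$. The added edges then close no cycle when $k<q$, and close a single Hamiltonian cycle when $k=q$. Both equivalences now follow from Lemma 1.

The graph has $O(\ell)$ edges, so the time bound follows from Lemma 3. ∎

Recall that W[SAT] is the parameterized class defined by the following complete problem [6]: given a Boolean formula $\psi(y_1,\dots,y_n)$ and a parameter $d$, decide whether $\psi$ has a satisfying assignment with exactly $d$ true variables. It contains W[$t$] for every $t$.

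**Corollary 3:** The following problems are W[SAT]-hard.

1. Deciding whether a DAG plus one edge has a cover with $p$ paths, with parameter $p$.
2. Deciding whether a DAG plus $k$ edges has a Hamiltonian path, with parameter $k$; likewise for a Hamiltonian cycle.

**Proof:** We may assume $d\ge4$. In $\psi$, replace each $y_a$ by $\bigvee_{i\le d}(X_i=a)$. Take the conjunction of the result with all the conditions $\neg(X_i=a\wedge X_j=a)$, for $i<j$ and $a\in[n]$. This selection formula has polynomial size, and it is satisfiable exactly when $\psi$ has an assignment of the required kind. Apply Theorem 2 with $q=d+1$ and with $k=1$, $k=d$ and $k=d+1$, respectively. ∎

## 4. The Exponent of Covering by Few Paths

In this section we show that Construction 2 loses nothing in the exponent. For this we need an algorithm, which we call Algorithm D. It scans a DAG in topological order and remembers the last vertex of each path, in the manner of the pebbling algorithm of Fortune, Hopcroft and Wyllie [8]. One of these last vertices is always the vertex just scanned. We leave it implicit, so that extending its path requires no update.

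**Algorithm D** (for fixed $p,k\ge1$, with $q=p+k$)

**Input:** A graph $G=(V,E)$ with $\tau(G)\le k<|V|$.

**Output:** Whether $\pi(G)\le p$.

**Method:**

1. Find $k$ vertices $f_1,\dots,f_k$ whose deletion leaves a DAG. Split each $f_i$ into $s_i$, which keeps the leaving edges, and $t_i$, which keeps the entering edges. Sort the resulting DAG $H$ topologically as $w_1,\dots,w_M$, with $w_i=s_i$ for $i\le k$.

2. Initialize sets $R_1,\dots,R_q$. The set $R_k$ contains the state $(s_1,\dots,s_k,0,\dots,0)$, and the others are empty.

   (\* A *state* at time $h$ lists the last vertices of $q$ numbered disjoint paths covering $w_1,\dots,w_h$. Path $i$ starts at $s_i$ for $i\le k$, and 0 denotes an empty path. The set $R_i$ holds the states whose $i$-th entry is $w_h$. They are stored without that entry, in a Boolean array of size $(M+1)^{q-1}$ with a list of its occupied cells. \*)

3. For $h=k,\dots,M-1$, do the following.
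   - For all $i\ne j$, find the states of $R_j$ whose $i$-th entry is 0 or a vertex with an edge to $w_{h+1}$. Put copies of them in a temporary list $U_i$, with $j$-th entry $w_h$ and with the $i$-th entry changed to $w_{h+1}$.
   - If $(w_h,w_{h+1})$ is not an edge, empty every $R_i$.
   - For every $i$, move the contents of $U_i$ into $R_i$.

4. For each final state, form the partial map on $[k]$ that sends $i$ to $j$ when path $i$ ends at $t_j$. Accept if one of these maps has no cycle, a fixed point counting as a cycle.

**Theorem 3:** For fixed $p,k\ge1$, Algorithm D decides whether a graph with $\tau(G)\le k$ has $\pi(G)\le p$ in $O((|V|+|E|)\,|V|^{p+k-2})$ time.

**Proof:** A cover of $G$ becomes a cover of $H$ with $k$ more paths. Conversely, a cover of $H$ gives a cover of $G$ exactly when identifying each $s_i$ with $t_i$ creates no cycle. This is the test of Step 4.

Every state at time $h+1$ arises by appending $w_{h+1}$ to some path $i$ of a state at time $h$. If that path ends at $w_h$, this is possible exactly when $(w_h,w_{h+1})$ is an edge, and the stored form of the state does not change. All other extensions are collected in $U_i$. By induction, the sets $R_i$ are correct.

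We now bound the running time. For fixed $k$, Step 1 takes linear time [12]. Step 2 takes $O(M^{q-1})$ time. The lists $U_i$ are found by inspecting $O((1+\deg^-(w_{h+1}))M^{q-2})$ cells, where $\deg^-$ denotes in-degree. The cost of removing a state is charged to its insertion. Step 4 examines $O(M^{q-1})$ states. Summing over $h$ gives the bound. ∎

A graph with $|V|>|E|+p$ can be rejected at once, so the time is $O(|E|^{p+k-1})$. For $k\ge2$, the same algorithm tests for a Hamiltonian cycle in $O(|E|^{k-1})$ time: take $q=k$, and require the map in Step 4 to be a single $k$-cycle.

**Theorem 4:** Fix $p,k\ge1$ with $p+k\ge5$, and fix $0<\varepsilon\le1$. Suppose that $\pi(G)\le p$ can be decided in $O(|E|^{p+k-1-\varepsilon})$ time whenever $G$ is a DAG plus $k$ edges. Then satisfiability of arbitrary Boolean formulas with $N$ variables and size $s$ can be decided in time
$$2^{(1-\delta)N}s^{O(1)},\qquad\text{where }\delta=\frac{\varepsilon}{p+k-1}.$$
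The same implication holds for the Hamiltonian cycle problem, with $p=0$ and $k\ge5$.

**Proof:** Let $d=p+k-1$. Split the variables into $d$ blocks of at most $\lceil N/d\rceil$ variables each, and let $n=2^{\lceil N/d\rceil}$. Let $X_i\in[n]$ encode the assignment to block $i$. Each variable of that block is then an atom $X_i\in S$, so the given formula becomes a selection formula of size $s$.

Construction 2, with $q=p+k$, produces an equivalent instance with $2^{N/d}s^{O(1)}$ edges, within the same time bound. The assumed algorithm decides this instance in $2^{(d-\varepsilon)N/d}s^{O(1)}$ time. ∎

Thus a DAG is covered optimally by one matching computation, whatever the number of paths. After one edge is added, the exponent for covering by $p\ge4$ paths is exactly $p$, unless formula satisfiability admits the improvement stated in Theorem 4.

## 5. Summary

We have shown that optimal covering becomes NP-complete when one edge is added to a DAG, and that small exact linear programs cease to exist at the same point. For $p$ paths and $k\ge1$ added edges with $p+k\ge5$, we have determined the exponent of the running time, conditionally on the hardness of formula satisfiability. Algorithm D is linear when $p+k=2$. The cases $p+k=3$ and $p+k=4$ remain open, since Lemma 3 uses five positions. It would also be interesting to know whether Corollary 3 holds for planar graphs.
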